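# On the Exact Order of the Value of Learning for Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the discounted multi-armed bandit with Bernoulli rewards and Beta priors, and ask how much reward is lost when learning about an arm stops after $N$ observations. For a fixed initial state and discount factor $\lambda$, Bhulai and Koole have bounded this loss by a quantity of order $\lambda^N N^{-1/3}$, which grows with the number of arms.

We show that the exact order is $\lambda^N N^{-3}$, with an upper bound that is independent of the number of arms. More generally, for $\lambda\ge 1/2$ we determine the worst-case loss up to absolute constants, jointly in $N$, in $\lambda$, in the permitted number of arms and in the amount of initial information. We also obtain the exact order of the corresponding error in the Gittins index.

**Keywords:** Bandit problem, Bayesian adaptive control, Gittins index, state space truncation, ballot theorem.

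## 1 Introduction

The Bernoulli bandit, which goes back to Bellman [4], is a basic model for decisions that produce information as well as reward. Its arms, here called projects, have unknown success probabilities, and the state records the successes and failures seen so far. There are infinitely many states. Computations therefore usually freeze the state of a project after $N$ observations, and one needs to know what this costs.

The theory of the model is presented by Gittins, Glazebrook and Weber [10]. Berry and Kertz [5] have compared the optimal reward with the reward under perfect information. Gittins and Wang [11] have studied the amount by which the Gittins index exceeds the posterior mean, and Brezzi and Lai [7] have given diffusion approximations for it.

Bhulai and Koole [6] have bounded the loss from freezing directly. Suppose that there are $M$ projects, each observed at most $n<N$ times. Their Theorem 3.5 bounds the loss by

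$$\frac{\lambda^{N-n}}{1-\lambda}\,\big(2^{1/3}+4^{-1/3}\big)\Big(\frac{M}{N+3}\Big)^{1/3}. \tag{1}$$

Related work concerns the index of a single project. Wang [19] has given error bounds for indices computed with a finite horizon. Baas, Boucherie and Braaksma [2] treat general truncations, with a bound of order $\lambda^N$ for horizon $N$. Index errors can be converted into losses of reward by a result of Glazebrook [12]. Edwards [9] argues informally that the true error is much smaller than the reward remaining after the horizon. Guha [14] has recently bounded the effect of truncation in an undiscounted model with a terminal selection. We know of no earlier result that identifies the order of the loss, or of the index error, caused by freezing.

In this paper we replace (1) by an absolute constant times

$$\frac{\lambda^{N-n}}{1-\lambda}\cdot\frac{\sqrt{L\,(n+2)\,[1+(1-\lambda)(n+2)]}}{(N+2)\,[1+(1-\lambda)(N+2)]\,[1+(1-\lambda)(N-n)]},$$

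where $L=\min\{n+2,\ \log M,\ \log(2+\frac1{(1-\lambda)(n+2)})\}$. We prove that for all $n\le N$, $M\ge2$ and $\lambda\ge1/2$ this is attained, up to an absolute constant, by a problem with at most $M$ projects.

Two observations lead to the result. First, a small subsidy per selection compensates each project for being frozen. Only one project is selected at a time, so the subsidies do not accumulate over the projects. Second, freezing matters only if a project survives until its $N$th observation and is then close to being abandoned. Ballot estimates show that this is rare.

## 2 Problem formulation

There are $M\ge2$ independent projects. A project with $x$ successes and $y$ failures has an unknown parameter $\theta$ with the Beta$(x+1,y+1)$ density $f$. We call $m=x+y+2$ its *weight* and write $\mu=(x+1)/m$. Selecting the project gives a success, worth one unit, with probability $\mu$, and the state is updated accordingly. Let $R(s)$ be the maximal expected discounted reward from the joint state $s$, with discount factor $\lambda\in(0,1)$.

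In the *frozen* model of [6], a project with $x+y=N$ keeps its state forever and pays $\mu$ whenever it is selected. Let $\underline{\mathcal S}$ be the set of joint states in which $x+y\le N$ for every project, and let $\underline R(s)$ be the optimal reward in this model. Put

$$H=\frac1{1-\lambda},\qquad K=N+2,\qquad d=K-m .$$

Thus $d$ is the number of observations that a project has left. Define

$$\Phi(m)=\frac{\lambda^{d}\sqrt{m(1+m/H)}}{K(1+K/H)(1+d/H)},\qquad L(m,M)=\min\{m,\ \log M,\ \log(2+H/m)\}.$$

The expression announced in the introduction is $H\Phi(m)\sqrt{L(m,M)}$ with $m=n+2$. Both $\Phi(m)$ and $\Phi(m)\sqrt{L(m,M)}$ increase with $m$, also for $M=\infty$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive constant factors. These factors, and the constants $c$ and $C$, are absolute unless stated otherwise. A superscript $i$ refers to project $i$. A subscript $t$ means that a quantity is evaluated in the state reached after $t$ further observations of the project.

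Now consider one project with a charge $g\in\mathbb R$ per selection. Its optimal net reward, divided by $H$, is

$$u(g)=\sup_\tau\ \mathbb E\big[(\theta-g)(1-\lambda^\tau)\big],$$

where $\tau$ ranges over possibly randomized stopping times with values in $\{0,1,\dots,\infty\}$. We call $\tau$ a *frozen rule* if it takes values in $\{0,\dots,d\}\cup\{\infty\}$. The supremum over frozen rules is the value $\underline u(g)$ in the frozen model, and we put $\Delta=u-\underline u\ge0$. The dynamic programming equation is

$$u(g)=\max\{0,\ (1-\lambda)(\mu-g)+\lambda\,\mathbb E\,u_1(g)\}. \tag{2}$$

It also holds for $\underline u$ when $d\ge1$, while $\underline u(g)=(\mu-g)^+$ when $d=0$. Value iteration shows that both functions are nondecreasing in $x$ for fixed $m$. The Gittins indices $G$ and $\underline G$ are the smallest zeros of $u$ and $\underline u$.

The functions $u$ and $\underline u$ are convex, equal $\mu-g$ for $g\le0$, and vanish for $g\ge1$. Hence $u(g)=\mathbb E(Z-g)^+$ and $\underline u(g)=\mathbb E(\underline Z-g)^+$ for random variables $Z,\underline Z\in[0,1]$ with mean $\mu$. Whittle's formula [20] states that the optimal reward of a discounted bandit with independent Markov projects and rewards in $[0,1]$ is $H\big(1-\int_0^1\prod_i(1+(u^i)'(g))\,dg\big)$. It applies to both models and gives

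$$R(s)=H\,\mathbb E\max_i Z^i,\qquad \underline R(s)=H\,\mathbb E\max_i\underline Z^i, \tag{3}$$

where the variables of different projects are independent.

Let $\mathrm{kl}$ denote Bernoulli relative entropy. For $g\in(0,1)$ put

$$\sigma^2=g(1-g),\qquad X=m(\mu-g),\qquad \kappa(g)=m\,\mathrm{kl}(\mu,g),$$

$$p(g)=\mathbb P(\theta>g),\qquad J(g)=\mathbb E[\theta-\mu;\ \theta>g],\qquad r(g)=J(g)/p(g).$$

The function $r$ is nondecreasing. The standard bounds on relative entropy read $2X^2/m\le\kappa(g)\le X^2/(m\sigma^2)$.

Let $\mathbb P_g$ be the law under which the outcomes are independent with success probability $g$. Under this law $S_t=X_t-X$ is a random walk whose steps $1-g$ and $-g$ have mean zero and variance $\sigma^2$. If $\tau$ is a stopping time and $V\ge0$ is determined by the first $\tau$ outcomes, then Bayes' formula gives

$$\mathbb E[V;\ \tau<\infty]=f(g)\,\mathbb E_g\big[V/f_\tau(g);\ \tau<\infty\big]. \tag{4}$$

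## 3 The value of further information

We first reduce the problem to single projects. Comparing projects one at a time through (3) is a known device; a multiplicative version for Pandora's box problems is used by Scully and Doval [17].

**Lemma 3.1.** *Let $W^i=\max\{Z^1,\dots,Z^{i-1},\underline Z^{i+1},\dots,\underline Z^M\}$. Then*

$$R(s)-\underline R(s)=H\sum_i\mathbb E\,\Delta^i(W^i).$$

*Moreover, let $\varepsilon,\eta\ge0$, and suppose that $u^i(g)\le\underline u^i(g-\varepsilon)+\eta$ for all $i$ and $0<g<G^i$. Then $R(s)-\underline R(s)\le H(\varepsilon+M\eta)$.*

*Proof.* We have $\mathbb E\max\{Z,w\}=w+u(w)$, and likewise for $\underline Z$. Replacing the variables in (3) one at a time gives the identity.

The assumed inequality is trivial for $g\le0$ and for $g\ge G^i$, so it holds for all $g$. Hence $\mathbb E\max\{Z^i-\varepsilon,w\}\le\mathbb E\max\{\underline Z^i,w\}+\eta$ for all $w$. The same replacement gives $\mathbb E\max_i(Z^i-\varepsilon)\le\mathbb E\max_i\underline Z^i+M\eta$. □

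Next we collect some facts about the Beta distribution. The first identity below is the Stein identity for this distribution; see Goldstein and Reinert [13].

**Lemma 3.2.** *For $g\in(0,1)$ the following hold.*

*(a) $J(g)=\sigma^2f(g)/m=J(\mu)e^{-\kappa(g)}$, and $\sqrt{\mu(1-\mu)/m}\asymp J(\mu)\le1/(4\sqrt m)$.*

*(b) $p(g)\le e^{-\kappa(g)}$ for $g\ge\mu$, and $1-p(g)\le e^{-\kappa(g)}$ for $g\le\mu$.*

*(c) $p(\mu)\ge1/e$ and $r(g)\le(g-\mu)^++1/\sqrt m$.*

*(d) $f(g)\,(1+|X|+\sigma\sqrt m)\lesssim m$.*

*(e) $f(g)\gtrsim(\sqrt m/\sigma)\exp(-2X^2/(m\sigma^2))$.*

*Proof.* The derivative of $g(1-g)f(g)$ is $m(\mu-g)f(g)$. This gives the first identity in (a), and the second follows from the formula for $f$. The order of $J(\mu)$ follows from Stirling's formula, and the upper bound from $2J(\mu)=\mathbb E|\theta-\mu|\le\sqrt{\operatorname{Var}\theta}$.

For $g\ge\mu$ we have $r(g)\ge r(\mu)\ge J(\mu)$. With (a) this proves the first half of (b), and the second is symmetric.

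The density $f$ is log-concave. Therefore $p(\mu)\ge1/e$ (see [16]), and $\mathbb E[\theta-g\mid\theta>g]$ is nonincreasing in $g$ (see [3]). Hence $r(g)\le(g-\mu)^++r(\mu)$ and $r(\mu)\le eJ(\mu)$, which proves (c).

We have $f(g)=(m-1)\mathbb P(B=x)$, where $B$ is binomial with parameters $m-2$ and $g$. Its point probabilities are $O(1/(1+\sigma\sqrt m))$. By unimodality, a point at distance $j$ from the mode has probability at most $1/(1+j)$. The distance from $x$ to the mode is $|X|+O(1)$, so (d) follows.

Finally put $v=\sigma\sqrt m$ and $z=|X|/v$. Then

$$m\mu(1-\mu)\ge\max\{1/2,\ v^2-zv\}\gtrsim v^2/(1+z)^2 .$$

By (a), $f(g)\gtrsim\sigma^{-2}v\,e^{-z^2}/(1+z)$, which implies (e). □

Only charges below the index occur in Lemma 3.1. The next lemma shows that these do not lie far in the tail of $\theta$. Its order is the one suggested by the approximations in [7], and the proof uses the change-of-measure inequality familiar from Lai and Robbins [15].

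**Lemma 3.3.** *$r(g)\lesssim\sqrt{L(m,\infty)/m}$ for $0<g<G$.*

*Proof.* Since $r\le1$, by Lemma 3.2(c) it suffices to show that $G-\mu\lesssim\sqrt{\log(2+H/m)/m}$.

Let $T$ be independent of everything else, with $\mathbb P(T=t)=(1-\lambda)\lambda^t$ for $t\ge0$. For a stopping time $\tau\ge1$ put $U(z)=\mathbb E_z(1-\lambda^\tau)=\mathbb P_z(T<\tau)$. Then

$$G-\mu=\sup_\tau\ \mathbb E[(\theta-\mu)U(\theta)]\,/\,\mathbb E\,U(\theta).$$

The event $\{T<\tau\}$ is determined by $T$ and the first $\tau\wedge T$ outcomes, and $\mathbb E_z(\tau\wedge T)\le HU(z)$. Wald's identity and the data processing inequality give

$$\mathrm{kl}(U(z),U(z'))\le H\,U(z)\,\mathrm{kl}(z,z').$$

With $v=U(z')/U(z)$, the left side is at least $U(z)(v-1-\log v)\ge U(z)(v/2-1)$. Thus $v\le2+2H\,\mathrm{kl}(z,z')$. Average this over $z$ with density $f$ and apply Jensen's inequality to $1/U$. Since

$$\mathbb E\,\mathrm{kl}(\theta,z')=\mathrm{kl}(\mu,z')+\mathbb E\,\mathrm{kl}(\theta,\mu)\le(\kappa(z')+1)/m,$$

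we obtain $U(z')/\mathbb E\,U(\theta)\le2+2(H/m)(1+\kappa(z'))$.

We have $\theta-\mu\le\sqrt{\kappa(\theta)/m}$. By Lemma 3.2(b), $\kappa(\theta)\mathbb 1_{\{\theta>\mu\}}$ is stochastically smaller than a standard exponential variable. Splitting at $\kappa(\theta)=v_0=2\log(2+H/m)$ gives

$$\sqrt m\,(G-\mu)\le\sqrt{v_0}+2(1+H/m)\int_{v_0}^\infty(1+v)^{3/2}e^{-v}\,dv\lesssim\sqrt{v_0}.\qquad\square$$

We also need to know where a project is abandoned. For this we compare it with the random walk $S$, whose stopping problem can be solved through its running extremum, as in Darling, Liggett and Taylor [8]. With $T$ as in the last proof, define

$$Q=\max_{0\le t\le T}(-S_t),\qquad\beta=\mathbb E_gQ,\qquad\varphi(z)=\mathbb E_g(Q-z)^+,$$

and put $Y_t=X_t+\beta$ and $w=1+\sigma\sqrt H$.

**Lemma 3.4.** *For $g\in(0,1)$ the following hold.*

*(a) $u(g)-(\mu-g)\le\varphi(Y_0)/m$, and $u(g)>0$ implies $Y_0>0$.*

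*(b) Under $\mathbb P_g$ the process $\lambda^t\varphi(Y_t)$ is a nonnegative supermartingale, and $\varphi(Y_t)\ge-X_t$.*

*(c) $\varphi(z)\le\beta\le2\sigma\sqrt H$ for $z\ge0$. Moreover $\sum_z(1+z)\varphi(z)\lesssim\sigma^2Hw$, where $z$ runs over the positive points of any translate of $\mathbb Z$.*

*Proof.* Let $\psi(z)=\mathbb E_g(z+\beta-Q)^+=z+\varphi(z+\beta)$. This function is convex, has slopes in $[0,1]$, is at least $z^+$, and vanishes for $z\le-\beta$. We claim that

$$\psi(z)\ge(1-\lambda)z+\lambda\,\mathbb E_g\psi(z+S_1). \tag{5}$$

Let $V=S_1-Q'$, where $Q'$ is an independent copy of $Q$. Then $Q$ is zero with probability $1-\lambda$ and is distributed as $V^-$ otherwise. Hence $\lambda\mathbb E_gV^-=\beta$, and since $\mathbb E_gV=-\beta$ we get $\lambda\mathbb E_gV^+=(1-\lambda)\beta$. For $z\ge-\beta$ we have $(z+\beta-V^-)^+=(z+\beta+V)^+-V^+$, which gives equality in (5). For $z<-\beta$ the left side is zero, and the right side is at most its value zero at $-\beta$. This proves (5), and (b) follows.

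Let $\chi=\mathbb E_g\psi(X+S_1)$ and $\chi'=\psi(X+1-g)-\psi(X-g)\in[0,1]$. Then $X\chi'\le X^+\le\chi$. Under $\mathbb P$ the success probability is $g+X/m$, so

$$\frac{\mathbb E\,\psi(X_1)}{m+1}=\frac{\chi+X\chi'/m}{m+1}\le\frac\chi m.$$

Together with (5), this shows that $\psi(X)/m$ is a nonnegative supersolution of (2). Hence $u(g)\le\psi(X)/m$, which gives (a).

Doob's inequality gives $\beta\le2\sigma\sqrt H$. Bounding $Q$ by the sum of the negative parts of the steps gives $\beta\le\sigma^2H$. The inequalities of Doob and Rosenthal give $\mathbb E_gQ^3\lesssim(\sigma^2H)^{3/2}+\sigma^2H=\sigma^2Hw$. The sum in (c) is at most $\mathbb E_g[Q(1+Q)^2]\lesssim\beta+\mathbb E_gQ^3$. □

The following estimate is standard. We include the proof because it must be uniform in $g$.

**Lemma 3.5.** *For $z\ge0$ and $j\ge1$, $\mathbb P_g(z+S_t\ge0\text{ for all }t\le j)\le4(z+1)/(\sigma\sqrt j)$. The same holds for $-S$.*

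*Proof.* Put $v=\sigma\sqrt j$. We may assume $v>z+1$. Let $\nu$ be the exit time of $z+S$ from $[0,v]$. The variable $z+S_\nu+1$ lies in $[0,v+2]$ and has mean $z+1$. So the exit is upwards with probability at most $(z+1)/v$, and $\sigma^2\mathbb E_g\nu\le(v+2)(z+1)$. Markov's inequality gives $\mathbb P_g(\nu>j)\le3(z+1)/v$. □

Fix $0<g<G$, and let $\tau=\inf\{t:u_t(g)=0\}$, which is an optimal stopping time. Changing a failure into a success cannot decrease $\tau$. Hence $\mathbb P_z(\tau>t)$ is nondecreasing in $z$.

For a frozen rule $\hat\tau$ define its *usage* and its *deficit* by

$$\hat U=\mathbb E(1-\lambda^{\hat\tau}),\qquad\delta=u(g)-\mathbb E[(\theta-g)(1-\lambda^{\hat\tau})].$$

Using this rule at the charge $g-\varepsilon$ shows that

$$\underline u(g-\varepsilon)\ge u(g)-\delta+\varepsilon\hat U. \tag{6}$$

We therefore look for rules whose deficit is small relative to their usage. We use two rules, both of which stop at $\tau$ if $\tau\le d$. If $\tau>d$, the *first rule* continues forever with probability $p_d(g)$ and otherwise stops at $d$; this is Thompson's randomization [18]. The *second rule* always continues forever if $\tau>d$.

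**Lemma 3.6.** *Let $q=\mathbb P_g(\tau>d)$. The first rule satisfies $q\,p(g)\le\hat U$ and $\delta\le\lambda^d(m/K)\,q\,J(g)$.*

*Proof.* By monotonicity, $\hat U\ge\mathbb P(\hat\tau=\infty)=\mathbb P(\tau>d,\ \theta>g)\ge q\,p(g)$. The value $u_d(g)$ is at most the posterior expectation of $(\theta-g)^+$, which is $J_d(g)+(\mu_d-g)p_d(g)$. By Lemma 3.2(a) and (4),

$$\delta\le\lambda^d\,\mathbb E[J_d(g);\ \tau>d]=\lambda^d\sigma^2f(g)\,q/K=\lambda^d(m/K)\,q\,J(g).\qquad\square$$

The second rule is the better one when $K$ is large compared with $H$. We estimate its deficit by cutting a path into three parts, as in proofs of ballot theorems; see Addario-Berry and Reed [1].

**Lemma 3.7.** *If $m\ge H$ and $d\ge\max\{H,3\}$, then the second rule satisfies*

$$\delta\lesssim\frac{\lambda^dH}{K^2d}\Big[m+w\,f(g)\big(1+X^++\sigma\sqrt m\big)\Big].$$

*Proof.* The deficit has the two expressions

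$$\delta=\lambda^d\,\mathbb E[u_d(g)-(\mu_d-g);\ \tau>d]=\mathbb E[-\lambda^\tau X_\tau/m_\tau;\ d<\tau<\infty]. \tag{7}$$

First suppose that $\sigma^2d\le1$, so that $w\le2$. The probability of $j$ successes in $d$ observations is

$$\frac{m-1}{K-1}\binom{m-2}{x}\binom dj\Big/\binom{K-2}{x+j}\le\frac mK.$$

The first expression in (7) and Lemma 3.4(a,c) give $\delta\lesssim\lambda^dm\sigma^2H/K^2\le\lambda^dmH/(K^2d)$.

Now suppose that $\sigma^2d>1$. On $\{d<\tau<\infty\}$ we have $-\beta-1\le X_\tau\le0$ by Lemma 3.4(a), and $\beta+1\le3\sigma\sqrt{m_\tau}$. Lemma 3.2(e) gives $m_\tau f_\tau(g)\gtrsim K^{3/2}/\sigma$. Apply (4) to the second expression in (7), and then use Lemma 3.4(b). This yields

$$\delta\lesssim\frac{\sigma f(g)}{K^{3/2}}\,\lambda^d\,\mathbb E_g[\varphi(Y_d);\ \tau>d].$$

On $\{\tau>d,\ Y_d=z\}$ three things happen. The walk $Y$ stays positive during its first $\lfloor d/3\rfloor$ steps. The last $\lfloor d/3\rfloor$ steps, read backwards from $z$, keep it positive. Given these two parts, the sum of the remaining steps takes one prescribed value. Lemma 3.5 and the bound on binomial point probabilities give

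$$\mathbb P_g(\tau>d,\ Y_d=z)\lesssim\min\Big\{1,\frac{Y_0+1}{\sigma\sqrt d}\Big\}\cdot\frac{z+1}{\sigma\sqrt d}\cdot\frac1{\sigma\sqrt d}.$$

Summing over $z>0$ with Lemma 3.4(c), we find

$$\delta\lesssim\frac{\lambda^dHw\,f(g)}{K^{3/2}d}\min\Big\{\frac{\sigma\sqrt m}{\sqrt m},\frac{Y_0+1}{\sqrt d}\Big\}.$$

The minimum is at most $(\sigma\sqrt m+Y_0+1)/\sqrt K$, and $Y_0\le X^++2\sigma\sqrt m$. □

Between them, the two rules cover all values of the parameters.

**Lemma 3.8.** *For every state and every $0<g<G$ there are a frozen rule and a number $q\in[0,1]$ such that $q\,p(g)\le\hat U$ and*

$$\delta\lesssim\Phi(m)\big[\hat U+\sqrt m\,q\,J(g)\big].$$

*Proof.* If $K\le24H$, then $\Phi(m)\asymp\lambda^d\sqrt m/K$ and Lemma 3.6 applies. Assume that $K>24H$. Take the second rule and $q=\mathbb E_g(1-\lambda^\tau)$. Since $\hat\tau\ge\tau$, monotonicity gives $q\,p(g)\le\hat U$.

If $d\le12H$, then $m\ge K/2$ and $\Phi(m)\asymp\lambda^d\sqrt H/K$. The identity (7) holds in every state, and with Lemma 3.4 it gives $\delta\le\lambda^d(\beta/K)\,\mathbb P(\tau>d)\lesssim\Phi(m)\hat U$.

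Let $d>12H$ and $h=\lceil H\rceil$. By the Markov property, $\delta=\lambda^h\mathbb E[\delta_h;\ \tau>h]$. Applying Lemma 3.7 at time $h$ gives $\delta\lesssim\lambda^dH\,\Gamma/(K^2d)$, where

$$\Gamma=\mathbb E\Big[m_h+w\,f_h(g)\big(1+X_h^++\sigma\sqrt{m_h}\big);\ \tau>h\Big].$$

In this range $\Phi(m)\asymp\lambda^dH\sqrt{Hm(H+m)}/(K^2d)$. It remains to show that

$$\Gamma\lesssim\sqrt{Hm(H+m)}\,\big[\hat U+\sqrt m\,q\,J(g)\big]. \tag{8}$$

Since $\lambda^h\le1/2$, we have $\mathbb P(\tau>h)\le2\hat U$. Lemma 3.2(d) therefore gives $\Gamma\lesssim w(m+H)\hat U$. This proves (8) if $m\ge H$, and also if $m<H$ and $\sigma^2H\le1$.

In the remaining case $m<H$ and $w\asymp\sigma\sqrt H\asymp\sigma\sqrt{m_h}$. By (4),

$$\Gamma\lesssim H\hat U+w\,f(g)\,\mathbb E_g[w+X^++|S_h|;\ \tau>h].$$

Concavity gives $1-\lambda^t\ge(t\wedge h)/(2h)$. Hence $\mathbb P_g(\tau>h)\le2q$ and $\mathbb E_gS_{\tau\wedge h}^2=\sigma^2\mathbb E_g(\tau\wedge h)\le2\sigma^2hq$. By the Cauchy–Schwarz inequality, $\mathbb E_g[|S_h|;\ \tau>h]\lesssim wq$. Consequently

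$$\Gamma\lesssim H\hat U+H\sigma^2f(g)\,q+\sqrt H\,f(g)X^+q.$$

The middle term equals $Hm\,qJ(g)$. The last term vanishes unless $g<\mu$. In that case $q\le e\hat U$ and $f(g)X^+\lesssim m$ by Lemma 3.2(c,d), so the term is $O(H\sqrt m\,\hat U)$. This proves (8). □

We can now prove the upper bound.

**Theorem 3.9.** *Let $\lambda\in(0,1)$, $M\ge2$ and $2\le m\le K$. Let $s\in\underline{\mathcal S}$ be a state in which every project has weight at most $m$. Then, with an absolute constant $C$,*

$$0\le R(s)-\underline R(s)\le C\,H\,\Phi(m)\sqrt{L(m,M)}. \tag{9}$$

*With explicit constants,*

$$R(s)-\underline R(s)\le\frac HK\min\Big\{\max_i\lambda^{d^i}(y^i+1),\ \ \lambda^{K-m}\sqrt m\,\Big(\sqrt{\tfrac12\log M}+\tfrac14\Big)\Big\}. \tag{10}$$

*For a single project of weight $m$,*

$$0\le G-\underline G\le\min\big\{C\,\Phi(m)\sqrt{L(m,\infty)},\ \ \lambda^d(y+1)/K\big\}. \tag{11}$$

*Proof.* Consider first one project of weight $m$, and let $0<g<G$. We bound $qJ(g)$ in two ways.

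First, $qJ(g)\le r(g)\hat U$. Lemmas 3.3 and 3.8 then give $\delta\le\varepsilon\hat U$ with $\varepsilon=C\Phi(m)\sqrt{L(m,\infty)}$. Since $r(g)\le1-\mu=(y+1)/m$, Lemma 3.6 gives the same with $\varepsilon=\lambda^d(y+1)/K$. By (6), in both cases $u(g)\le\underline u(g-\varepsilon)$ for all $g$. The choice $g=\underline G+\varepsilon$ proves (11).

Second, let $v=\sqrt{\log M/(2m)}$. If $\mu+v<1$, Lemma 3.2(a) gives $\mathbb E(\theta-\mu-v)^+\le J(\mu+v)\le1/(4M\sqrt m)$; otherwise this expectation is zero. Since $J(g)\le v\,p(g)+\mathbb E(\theta-\mu-v)^+$, we obtain

$$\sqrt m\,q\,J(g)\le\sqrt{\tfrac12\log M}\;\hat U+\frac1{4M}.$$

Lemma 3.8 now gives $\delta\le\varepsilon\hat U+\eta$ with $\varepsilon=C\Phi(m)\sqrt{\log M}$ and $\eta=C\Phi(m)/M$. Lemma 3.6 gives the same with $\varepsilon=\lambda^d\sqrt{\tfrac m2\log M}/K$ and $\eta=\lambda^d\sqrt m/(4MK)$.

For each of these four choices, take the largest $\varepsilon$ and $\eta$ over the projects, and apply (6) and Lemma 3.1. By monotonicity in the weight, the two choices from Lemma 3.8 give (9), and the two from Lemma 3.6 give (10). □

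The second bound in (10) is smaller than (1) for all $N\ge1$ and all $M$, $n$ and $\lambda$. The constant in the first bound cannot be lowered. Indeed, if all projects are in state $(x,y)$, then $\underline R(s)/H\le1-(y+1)/K$, whereas $R(s)/H\to1$ if first $\lambda\to1$ and then $M\to\infty$.

Theorem 3.9 also covers states with projects that are already frozen. For these, the statement in [6] has the number of unfrozen projects in place of $M$. Frozen projects must in fact be counted: two frozen projects in the same state give a positive loss.

## 4 The sharpness of the bound

We now show that (9) cannot be improved by more than a constant. Until Corollary 4.6 we assume $\lambda\ge1/2$, so that $\lambda^H\ge1/4$. In this section $h=\min\{H,K\}$.

In Lemmas 4.1–4.3 the charge satisfies $g\in[\gamma,1-\gamma]$ for a fixed $\gamma>0$, and constants may depend on $\gamma$ and on a fixed $A\ge1$. The local and central limit theorems for $S$ hold uniformly for such $g$. We begin with a converse to the ballot estimate.

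**Lemma 4.1.** *There is an integer $k_0$ such that for all $j\ge k\ge k_0$ and $0\le z\le A\sqrt j$,*

$$\mathbb E_g\big[(z+S_{j+k})^-;\ z+S_t\ge0\text{ for all }t\le j\big]\gtrsim(z+1)(k/j)^{3/2}.$$

*Proof.* Let $\nu$ be the first time that $z+S$ is negative. For $j/3\le i\le j$ put $V=(z+S_{i\wedge\nu})^+$. By the submartingale property, $\mathbb E_gV\ge\max\{z,\sigma^2\}\gtrsim z+1$. Lemma 3.5 gives

$$\mathbb P_g(V>0)\lesssim(z+1)/\sqrt j,\qquad\mathbb E_gV^2\le z^2+\sigma^2\mathbb E_g(i\wedge\nu)\lesssim(z+1)\sqrt j.$$

So the values outside $D=[\alpha\sqrt j,\sqrt j/\alpha]$ contribute $O(\alpha(z+1))$ to $\mathbb E_gV$. For a small constant $\alpha$ it follows that

$$\mathbb P_g(\nu>i,\ z+S_i\in D)\gtrsim(z+1)/\sqrt j. \tag{12}$$

The same holds for $-S$.

Let $z'\in[0,\sqrt j]$ belong to the lattice $z-gj+\mathbb Z$. Write $j=2i+i'$ with $|i'-\alpha'j|\le2$, where $\alpha'$ is a small constant. Apply (12) to the first $i$ steps, and to the last $i$ steps read backwards from $z'$. The middle steps must then join two given points of $D$. For large $j$ this has probability at least $c(\alpha')/\sqrt j$, by the local limit theorem.

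Given their sum, the middle steps are in uniformly random order. Their largest deviation from the straight line has second moment $O(i')$. This follows by applying Doob's inequality to the martingale $(S_t-tS_{i'}/i')/(i'-t)$ on the first half, and reversing time for the second. If $\alpha'$ is small compared with $\alpha^2$, the middle part thus stays positive with conditional probability at least $1/2$. We conclude that

$$\mathbb P_g(\nu>j,\ z+S_j=z')\gtrsim(z+1)(z'+1)\,j^{-3/2}.$$

Sum over $z'\le\sqrt k$, and note that $\mathbb E_g(z'+S_k)^-\gtrsim\sqrt k$ for these $z'$ when $k$ is large. □

This gives a lower bound for a project whose mean is at least the charge.

**Lemma 4.2.** *If $0\le X\le A\sqrt{d+h}$, then*

$$\Delta(g)\gtrsim\lambda^df(g)\,(X+1)\Big(\frac h{K(d+h)}\Big)^{3/2}.$$

*Proof.* Put $k=k_0\lceil h\rceil$ and $j=d+k$, and let $F$ be the event that $X_t\ge0$ for all $t\le j$. Continuing is optimal in the frozen model whenever $X_t\ge0$. So there is an optimal frozen rule that never stops on $F$. Modify it by stopping at time $j+k$ if $F$ occurs and $X_{j+k}<0$. The new rule is admissible in the original model, and by (4) it gains

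$$\lambda^{d+2k}\,\frac{\mathbb E[X_{j+k}^-;\ F]}{K+2k}=\frac{\lambda^{d+2k}f(g)}{K+2k}\,\mathbb E_g\Big[\frac{X_{j+k}^-}{f_{j+k}(g)};\ F\Big].$$

Here $\lambda^{2k}\gtrsim1$ and $k\lesssim K$, and $f_{j+k}(g)\lesssim\sqrt K$ by Lemma 3.2(d). Lemma 4.1 completes the proof. □

With many projects, the relevant charges lie above the mean. To reach them we use the following consequence of (2): if $d\ge1$ and continuing is optimal in the frozen model, then

$$\Delta(g)\ge\lambda\,\mathbb E\,\Delta_1(g). \tag{13}$$

**Lemma 4.3.** *There are constants $c_1,C_1>0$ such that $h/m\ge C_1$ and $X^2/m\le c_1\log(h/m)$ imply $\Delta(g)\gtrsim\lambda^df(g)\,h^2/K^3$.*

*Proof.* We first show that, for a large constant $C_0$, continuing is optimal in the frozen model in every state with

$$C_0(1+X^2/m)\le\log(h/m). \tag{14}$$

Put $z=1+X^2/m$ and $j=\lceil Czm\rceil$. Then $|X|\le\sqrt j$, and $\mathbb E_gX_j^+\gtrsim\sqrt j$ if $C$ is large. If $C_0$ is large, (14) gives $m+j\le h$. Consider the frozen rule that takes $j$ observations, and then continues forever if $X_j>0$ and stops otherwise. By (4) and Lemma 3.2(d,e), its value satisfies

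$$(1-\lambda^j)\frac Xm+\lambda^j\,\frac{\mathbb E X_j^+}{m+j}\ \ge\ \frac{c\,f(g)}j-\frac{j|X|}{Hm}\ \ge\ \frac1{\sqrt m}\Big(\frac{c'e^{-C'z}}z-C'z^{3/2}\,\frac mh\Big).$$

Since $m/h\le e^{-C_0z}$, this is positive for large $C_0$.

Now put $c_1=1/(8C_0)$, $k=\lfloor h/C_2\rfloor$ and $t_1=k-m$. We choose $C_2\ge e^{2C_0}$ large, and then $C_1$ large compared with $C_2$. Then $t_1$ is large, $t_1\asymp h$ and $X^2\le t_1$. Let $F$ be the event that

$$S_t^2\le c_1m_t\log(h/m_t)\quad\text{for all }t\le t_1.$$

The right side increases with $t$, so it also bounds $X^2$. On $F$ we therefore have $X_t^2\le4c_1m_t\log(h/m_t)$, and (14) holds at all times $t\le t_1$.

Apply Hoeffding's maximal inequality on each range $2^{-i-1}k<m_t\le2^{-i}k$. This gives

$$\mathbb P_g(F^c)\le2\sum_{i\ge0}(2^iC_2)^{-c_1},$$

which tends to zero as $C_2$ grows. By the central limit theorem, $\mathbb P_g(2\sqrt{t_1}\le S_{t_1}\le3\sqrt{t_1})$ is bounded below in terms of $\gamma$ only. So for large $C_2$ the event $F'=F\cap\{\sqrt{t_1}\le X_{t_1}\le4\sqrt{t_1}\}$ has $\mathbb P_g(F')\gtrsim1$. Iterating (13), applying Lemma 4.2 at time $t_1$, and using (4), we get

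$$\Delta(g)\gtrsim\lambda^d\,\mathbb E[f_{t_1}(g);\ F']\,\frac{h^2}{K^3}=\lambda^df(g)\,\mathbb P_g(F')\,\frac{h^2}{K^3}.\qquad\square$$

The last lemma concerns identical projects without discounting. Let $\Lambda_k+\mu$ be the expected largest posterior mean after all projects have been brought to weight $k$, and let $\Lambda_\infty=\mathbb E\max_i\theta^i-\mu$. By Jensen's inequality, $\Lambda_k$ is nondecreasing and at most $\Lambda_\infty$.

**Lemma 4.4.** *Consider $M$ projects in the same state, with $\mu\in[1/3,1/2]$ and $2\le M\le e^m$. Let $I=\{g:1/(4M)\le p(g)\le1/(2M)\}$.*

*(a) The maximum of $M-1$ independent copies of $\theta$ lies in $I$ with probability at least $1/16$. There is an absolute $\gamma>0$ with $I\subset[\gamma,1-\gamma]$. For $g\in I$ we have $X^2/m\le\frac12\log(4M)$ and $f(g)\gtrsim\sqrt{m\log M}/M$.*

*(b) $\Lambda_\infty\gtrsim\sqrt{(\log M)/m}$ and $\Lambda_{4K}-\Lambda_K\gtrsim(m/K)\Lambda_\infty$.*

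*Proof.* The probability in (a) is at least $\frac{M-1}{4M}(1-\frac1{2M})^{M-2}\ge1/16$. For $g\in I$, Lemma 3.2(b,c) gives $g>\mu$ and $\kappa(g)\le\log(4M)\le2m$. This keeps $g$ away from 0 and 1, and it bounds $X^2/m$.

Put $z=\sqrt m\,r(g)$. Since $r(g)\ge g-\mu$, we have $\kappa(g)\le Cz^2$. Lemma 3.2(a) gives $z\ge cMe^{-Cz^2}$, so that $z\gtrsim\sqrt{\log M}$. Hence $J(g)\gtrsim\sqrt{(\log M)/m}\,/M$ on $I$. This proves the bound on $f$. It also proves the bound on $\Lambda_\infty$, because $\Lambda_\infty=M\,\mathbb E\,J(\max_{i<M}\theta^i)$.

Let $k\ge2m$ and $t=k-m$. We have $\mathbb E[\mu_t\mid\theta]-\mu=(t/k)(\theta-\mu)$, so Jensen's inequality gives $\Lambda_k\ge\Lambda_\infty/2$. Let $B$ be the number of successes in $t$ observations, and put $b_j=j(y+1+t-j)\mathbb P(B=j)$. The ratio of consecutive beta-binomial probabilities gives $b_j-b_{j+1}=m(j-t\mu)\mathbb P(B=j)$. Summing, we obtain

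$$\mathbb E[\mu_t-\mu;\ B\ge j]=\frac{b_j}{mk}\le\frac km\,\mathbb P(B=j). \tag{15}$$

Call the first project with maximal $B^i$ the leader. Project $i$ leads exactly when $B^i\ge j^i$, where the integer $j^i$ is determined by the other projects. Thus

$$\Lambda_k=\sum_i\mathbb E[\mu^i_t-\mu;\ B^i\ge j^i].$$

The events $\{B^i=j^i\}$ are disjoint, and on each of them the two largest counts differ by at most one.

Fix $\alpha>0$. Let $F$ be the event that the two largest counts differ by at most one and the mean of the leader lies in $[\alpha,1-\alpha]$. Condition on $j^i$. If $(x+1+j^i)/k\in[\alpha,1-\alpha]$, use (15). Otherwise the conditional expectation is at most $\mathbb P(\mu_t\notin[\alpha,1-\alpha])$, because $\mu_t-\mu$ has mean zero and is bounded by one. Therefore

$$\Lambda_\infty/2\le\frac km\,\mathbb P(F)+M\,\mathbb P(\mu_t\notin[\alpha,1-\alpha]).$$

By the conditional Markov inequality, the last probability is at most $2\mathbb P(\theta\notin[2\alpha,1-2\alpha])$. By Lemma 3.2(b) this is at most $4e^{-\omega m}$, where $\omega\to\infty$ as $\alpha\to0$. Since $M\le e^m$ and $\Lambda_\infty\gtrsim m^{-1/2}$, a small absolute $\alpha$ gives $\mathbb P(F)\ge m\Lambda_\infty/(4k)$.

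Now observe every project twice more. On $F$, with conditional probability at least $\alpha^4/4$, the leader fails twice and the runner-up succeeds twice. The largest mean then exceeds that of the former leader by at least $1/(k+2)$. The mean of the former leader is a martingale, so $\Lambda_{k+2}-\Lambda_k\gtrsim m\Lambda_\infty/k^2$. Summing over $k=2K,2K+2,\dots,4K-2$ proves (b). □

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For all $\lambda\in[1/2,1)$, $M\ge2$ and $2\le m\le K$, there is a state $s$ with at most $M$ projects, each of weight at most $m$, such that*

$$R(s)-\underline R(s)\ge c\,H\,\Phi(m)\sqrt{L(m,M)}.$$

*Proof.* Write $L=L(m,M)$ and $\rho=H/m$. Take $\gamma$ from Lemma 4.4 and $c_1$ from Lemma 4.3, and put $\alpha=\min\{1/20,c_1/2\}$. Let $\rho_0$ be a sufficiently large absolute constant.

When $\rho\ge\rho_0$, we use $M'=\max\{2,\lfloor e^{\alpha L}\rfloor\}$ projects of weight $m$ with $x+1=\lfloor m/2\rfloor$. Then

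$$M'\le\min\{M,\ e^m,\ 2(2+\rho)^\alpha\},\qquad\log M'\gtrsim L,$$

and Lemma 4.4 applies with $M'$ in place of $M$.

*Case 1: $\rho\ge\rho_0$ and $K/m\le\rho^{1/3}$.* Since $\underline u(g)\le\mathbb E(\mu_d-g)^+$, the replacement argument of Lemma 3.1 gives $\underline R(s)/H\le\mu+\Lambda_K$. In the original model we may bring every project to weight $4K$ and then select the best one forever. Hence

$$R(s)/H\ge\mu+\lambda^{4KM'}\Lambda_{4K}\ge\mu+\Lambda_{4K}-\frac{4KM'}H\Lambda_\infty .$$

We have $4KM'/H\le4M'\rho^{-1/3}\,m/K$, and $M'\rho^{-1/3}$ is small when $\rho_0$ is large. Lemma 4.4(b) gives

$$(R(s)-\underline R(s))/H\gtrsim\sqrt{mL}/K\gtrsim\Phi(m)\sqrt L .$$

*Case 2: $\rho\ge\rho_0$ and $K/m>\rho^{1/3}$.* Now $h/m\ge\rho^{1/3}$, $d\asymp K$ and $\Phi(m)\asymp\lambda^d\sqrt m\,h^2/K^3$. By the choice of $\alpha$ and $\rho_0$, Lemma 4.3 applies to every $g\in I$. With Lemma 4.4(a) it gives $\Delta(g)\gtrsim\Phi(m)\sqrt L/M'$ on $I$. By Lemma 3.1 it suffices to show that $\mathbb P(W^i\in I)\ge1/32$ for every $i$.

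Put $v(g)=\mathbb E(\theta-g)^+$, so that $\underline u\le u\le v$. Consider the frozen rule that takes $j=\lceil\sqrt{mh}\,\rceil\le d$ observations and then continues forever with probability $p_j(g)$. As in Lemma 3.6, its value is

$$(1-\lambda^j)(\mu-g)+\lambda^j\Big(v(g)-\frac m{m+j}J(g)\Big).$$

Hence

$$v(g)-\underline u(g)\le\frac jH\,\mathbb E(g-\theta)^++\frac mjJ(g)\lesssim\sqrt{m/h}\,\big(|g-\mu|+m^{-1/2}\big).$$

Within distance $m^{-1/2}$ of $I$ we have $m(g-\mu)^2\lesssim\log(h/m)$. There the difference is $O((m/h)^{1/3}m^{-1/2})$.

The probabilities $\mathbb P(Z>g)$ and $\mathbb P(Z\ge g)$ lie between the absolute values of the right and left difference quotients of $u$ at $g$. Take these quotients with step $(m/h)^{1/6}m^{-1/2}$ and compare them with those of $v$. Since $\sup f\lesssim\sqrt m$ by Lemma 3.2(d), both probabilities equal $p(g)+O((m/h)^{1/6})$ for $g\in I$. The same holds for $\underline Z$. Applying this at the endpoints of $I$ gives

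$$\mathbb P(W^i\in I)\ge1/16-CM'\rho^{-1/18}\ge1/32.$$

*Case 3: $\rho<\rho_0$.* Here $L\asymp1$, $h\asymp H$ and

$$\Phi(m)\asymp\frac{\lambda^d\,m\,H^{3/2}}{K^2(d+H)}.$$

We use two projects. Lemma 3.1 gives $R(s)-\underline R(s)\ge H\,\mathbb E\,\Delta^2(Z^1)$, where the superscripts number the projects.

Suppose first that $m\ge m_0$, where $m_0$ is a large absolute constant. Put $\ell=\sqrt{\min\{m,d+H\}}\asymp\sqrt{m(d+H)/K}$. Give both projects weight $m$. Let the first have $x+1=\lfloor m/2\rfloor$, and let the second have $\lceil5\sqrt{\rho_0}\,\ell\rceil$ more successes. By Lemma 3.4,

$$m\,\mathbb E|Z^1-\mu^1|=2m\,u^1(\mu^1)\le2\sqrt H\le2\sqrt{\rho_0}\,\ell.$$

So with probability at least $1/2$, the charge $g=Z^1$ satisfies $m|g-\mu^1|\le4\sqrt{\rho_0}\,\ell$. Such a charge lies in $[1/4,3/4]$. For the second project it gives $X\asymp\ell$, and $f(g)\gtrsim\sqrt m$ by Lemma 3.2(e). Lemma 4.2 yields

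$$\Delta^2(g)\gtrsim\lambda^d\sqrt m\,\ell\,\Big(\frac H{K(d+H)}\Big)^{3/2}\asymp\Phi(m).$$

If $m<m_0$, then $H$ is bounded and $\Phi(m)\asymp\lambda^N/K^3$. Put both projects in state $(0,0)$. Observing once and continuing only after a success shows that $\mathbb E(\frac12-Z^1)^+=u(\frac12)\ge\lambda/12\ge1/24$. Hence $\mathbb P(Z^1<\frac12)\ge1/12$. Also $\mathbb E(g-Z^1)^+\le\mathbb E(g-\theta)^+=g^2/2$, and the choice $g=1/24$ gives $\mathbb P(Z^1\le1/48)\le1/24$. So $Z^1\in[1/48,1/2]$ with probability at least $1/24$. For these charges Lemma 4.2 gives $\Delta^2(g)\gtrsim\lambda^N/K^3$. □

Theorems 3.9 and 4.5 together determine the worst-case loss. Two special cases are worth noting. From the state without information, and for any number of projects,

$$R(s)-\underline R(s)\lesssim\frac{\lambda^N}{(1-\lambda)(N+2)\,[1+(1-\lambda)(N+2)]^2}.$$

For $\lambda\ge1/2$, two projects already attain this order. The largest loss over all states with at most $M$ projects is, for $\lambda\ge1/2$, of order $H\sqrt{L(K,M)/(K(1+K/H))}$.

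Finally, the exponent 3 is correct in every individual state and for every discount factor.

**Corollary 4.6.** *Fix $\lambda\in(0,1)$, $M\ge2$ and a state $s$. As $N\to\infty$,*

$$R(s)-\underline R(s)=\Theta(\lambda^NN^{-3}),$$

*and $G-\underline G=\Theta(\lambda^NN^{-3})$ for each project.*

*Proof.* The upper bounds follow from Theorem 3.9. In Lemma 4.2 the assumption $\lambda\ge1/2$ was used only to bound $\lambda^{2k}$ from below. So that lemma holds for every $\lambda$, with a constant depending on $\lambda$.

For $0<g<1$, stopping after a long run of failures is strictly better than never stopping. Hence

$$0<u(g)-(\mu-g)=\mathbb E(g-Z)^+\le\mathbb E(g-\theta)^+ .$$

The right side is $o(g)$ as $g\to0$. It follows that $\mathbb P(Z=0)=0$ and $\mathbb P(Z<g)>0$. The law of $W^M$ does not depend on $N$, and $\mathbb P(\gamma\le W^M\le\mu^M)>0$ for small $\gamma>0$. Lemma 4.2, applied to the last term in Lemma 3.1, gives the lower bound on the loss.

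For the index, take $g=\underline G$. Since $u$ is 1-Lipschitz, $G-\underline G\ge u(g)=\Delta(g)$. We have $\mu\le g\le G$, and $G<1$ by (2). At this charge, continuing is optimal in the frozen model in the initial state.

If continuing is optimal and $X<0$, then (2) and monotonicity in $x$ show that $\underline u$ is positive after a success. So continuing remains optimal along a run of successes. Since $g\le G<1$, such a run reaches $X_t\ge0$ within a number of steps bounded independently of $N$. Now (13) and Lemma 4.2 give $\Delta(g)\ge c\lambda^NN^{-3}$ for large $N$, with $c>0$ independent of $N$. □

## 5 Numerical results

We have not evaluated the constant in (9), but (10) can be used as it stands. In the state $s$ without information we have $R(s)\ge H/2$, so that

$$\frac{R(s)-\underline R(s)}{R(s)}\le\frac{2\lambda^N}{N+2}$$

for every number of projects. The table gives the smallest $N$ for which this bound is at most $10^{-3}$. It also lists the values that Bhulai and Koole [6] report from their bound for the same accuracy.

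| $\lambda$ | [6], $M=2$ | [6], $M=3$ | bound (10), every $M$ |
|---|---|---|---|
| 0.7 | 21 | 21 | 14 |
| 0.8 | 32 | 33 | 21 |
| 0.9 | 66 | 66 | 38 |
| 0.99 | – | – | 220 |

The choice $N=1998$ achieves this accuracy for all discount factors and all numbers of projects at once.
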